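\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mX}{\mathcal{X}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{How Much Fairness Can a Type Set Support?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who replaces the sum of utilities (SoU) by the fairer objective $\sum_i (v_i-\epsilon f(v_i))$ can, on suitable finite type sets, still obtain truthful reports through taxes when $\epsilon$ is small. We study how the admissible range of small $\epsilon$ depends on the type set. The setting is a smooth problem with types of dimension $d\ge2$, in which a misreport lowers the SoU at least quadratically. On the grid of mesh $1/n$, we show that $n$ times the range converges to an explicit isoperimetric constant. This holds for Dominant strategy implementation, and for Bayesian implementation with independent, convergent priors. When a curl computed from the SoU solution vanishes nowhere, we find the range up to constant factors for every compact product set $A^d$ and every compact planar set. It has the same order for Dominant strategies as for independent priors. In the plane it is positive exactly when the type set has empty interior and its complement is a John domain. A two-good example is worked out.
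\end{abstract}

\section{Introduction}\label{secintro}

When the social objective is the sum of utilities (SoU), a designer need not care what the set of possible types looks like. VCG taxes \cite{groves} work equally well for two types, for a fine grid and for a continuum.

This changes once the objective includes fairness. Sinha and Anastasopoulos \cite{SA} proposed to maximize $\sum_i g_\epsilon(v_i)$, where $g_\epsilon(z)=z-\epsilon f(z)$ and $f$ is convex. Under strictness conditions they showed that taxes exist for all $\epsilon$ below a positive threshold. Their result covers Dominant strategies with two types per agent and, under a condition on the priors, Bayesian equilibrium with finitely many types. Finiteness gives every misreport a cost bounded away from zero, and this margin absorbs the perturbation. The margin disappears as two types approach each other. So the argument does not say whether much fairness remains available when an agent has many possible values for several goods.

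Other work on concave objectives restricts the goods or gives up exact implementation. Goel and Plaut \cite{GP} give a truthful mechanism for power-mean welfare with a single good. Cole, Gkatzelis and Goel \cite{CGG} approximate proportional fairness by discarding resources. For general allocation rules, implementability is equivalent to cyclic monotonicity \cite{rochet}. On convex multidimensional type sets this includes an integrability requirement \cite{JM,AK}, which a small perturbation can destroy. The known picture thus has two ends: a positive range on a fixed finite set, and an obstruction on a solid continuum.

In this paper we ask which property of the type set decides the range of $\epsilon$. We consider smooth problems with $d\ge2$, in which a misreport lowers the SoU at least quadratically. Throughout, $\epsilon$ stays below a constant that does not depend on the type set. The first result is the exact leading term of the range on a fine uniform grid.

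The other results determine the range up to constant factors. Their impossibility parts assume a non-vanishing curl and, in the Bayesian case, independent priors. If every coordinate of a type lies in a compact set $A$, the range is given by a simple statistic of the gaps of $A$. For an arbitrary compact planar type set it is given by a weighted isoperimetric constant, and we characterize the sets for which it is positive. Finiteness turns out not to be the relevant property: a Cantor dust supports a positive amount of fairness, while some countable sets support none. Any $L$ types support $\epsilon$ of order $1/L$, however close together they are, and this order cannot be improved.

Several ideas come from geometry and analysis. The order $1/L$ is a nonlinear counterpart of Asplund's observation that a rotation is $L$-cyclically monotone up to the angle $\pi/L$ \cite{asplund}. Functions whose gradient equals a non-integrable field on a Cantor set appear in \cite{balogh}. The correspondence between sums of squared steps and length weighted by distance to a set is known for shortest paths \cite{CMS}, and we need a version for circulations. The link between weighted Poincar\'e inequalities and John domains is studied in \cite{HS,JKK}.

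Section~\ref{seccp} sets up the problem. Sections~\ref{secgrid}, \ref{secprod} and~\ref{secplane} treat grids, product sets and planar sets. Section~\ref{secfin} treats general finite sets and weakly correlated priors. An example follows in Section~\ref{secexam}, and Section~\ref{secdisc} concludes. Proofs are in the Appendices.

\section{Centralized Problem}\label{seccp}

There are $N\ge2$ agents. Each has a type in the same non-empty compact set $S\subset Q=[0,1]^d$, where $d\ge2$. Agent $i$ with type $\theta_i$ gets $v_i(x;\theta_i)-t_i$ from allocation $x\in\mX$ and tax $t_i$. The fair allocation is
\begin{equation}\label{eqcp}
\hat x_\epsilon(\theta)=\arg\max_{x\in\mX}\sum_{i=1}^N g_\epsilon\big(v_i(x;\theta_i)\big),
\end{equation}
with $g_\epsilon(z)=z-\epsilon f(z)$ and $f$ smooth and convex. At $\epsilon=0$ write $u_i(\theta)=v_i(\hat x_0(\theta);\theta_i)$ and $W=\sum_i u_i$. The loss in SoU when agent $i$ has type $a$ and reports $b$ is
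\begin{multline*}
K_i(a,b,\theta_{-i})=W(a,\theta_{-i})-v_i(\hat x_0(b,\theta_{-i});a)\\
-\sum_{j\ne i}v_j(\hat x_0(b,\theta_{-i});\theta_j).
\end{multline*}
The next condition is assumed throughout. Its last part is a uniform version of the strictness required in \cite{SA}.

\paragraph*{\textbf{Condition (R)}}
There are $\epsilon_0,\kappa>0$ such that \eqref{eqcp} has a unique solution for $(\epsilon,\theta)\in[0,\epsilon_0]\times Q^N$, each map $(\epsilon,\theta,a)\mapsto v_i(\hat x_\epsilon(\theta);a)$ is smooth on $[0,\epsilon_0]\times Q^N\times Q$, and
\[
K_i(a,b,\theta_{-i})\ge\kappa|a-b|^2
\]
for all $i$, all $a,b\in Q$ and all $\theta_{-i}\in Q^{N-1}$.

A second condition is used only where stated. Here and below, $\nabla$ and $\partial_k$ act on the type of agent $i$.

\paragraph*{\textbf{Condition (C)}}
For some agent $i$, the function
\[
\Gamma_i=f''(u_i)\,\big(\partial_1u_i\,\partial_2W-\partial_2u_i\,\partial_1W\big)
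\]
has no zero on $Q^N$.

This says that $f''(u_i)\neq0$, and that the first two coordinates of the agent's type move her own utility and the SoU in independent directions. By exchanging these coordinates we may take $\Gamma_i>0$. Section~\ref{secexam} verifies both conditions in an example.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the problem \eqref{eqcp}, but never on $S$, $\epsilon$ or the priors.

We consider direct mechanisms with allocation $\hat x_\epsilon$ and reports in $S$. DSIC means that truthful reporting is dominant, and BSIC that it is a Bayesian Nash equilibrium. IR means that truthful net utilities are non-negative ex post. SBB means that taxes always sum to zero. Priors are \emph{independent} if each agent's belief $p_i$ about $\theta_{-i}\in S^{N-1}$ does not depend on her own type.

We say that $S$ \emph{supports} $\epsilon$ if there are taxes satisfying DSIC and IR and, for all independent priors, taxes satisfying BSIC and SBB. We say that $S$ \emph{excludes} $\epsilon$ if no taxes satisfy DSIC, and none satisfy BSIC for any independent priors. Finally, $S$ has \emph{range of order $r$} if it supports every $\epsilon\in[0,cr]$ and excludes every $\epsilon\in(Cr,\epsilon_0]$.

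The two solution concepts can be handled together. A \emph{viewpoint} $(i,\mu)$ is an agent together with a probability measure on $Q^{N-1}$. Put
\[
V_\epsilon(b;a)=\int v_i(\hat x_\epsilon(b,\theta_{-i});a)\,d\mu(\theta_{-i}).
\]
The viewpoint is \emph{truthful} if some $z:S\to\R$ satisfies
\begin{equation}\label{eqic}
V_\epsilon(a;a)-z(a)\ge V_\epsilon(b;a)-z(b)\quad\forall\,a,b\in S.
\end{equation}
DSIC taxes exist exactly when all viewpoints given by point masses in $S^{N-1}$ are truthful. For independent priors, BSIC taxes exist exactly when all $(i,p_i)$ are truthful.

Any solution of \eqref{eqic} is Lipschitz, so subtracting a constant gives IR. If $z_i$ is a solution for $(i,p_i)$, then the taxes $z_i(\theta_i)-\frac1{N-1}\sum_{j\ne i}z_j(\theta_j)$ of \cite{dAGV} satisfy BSIC and SBB. Hence $S$ supports $\epsilon$ if every viewpoint is truthful. It excludes $\epsilon$ if some agent has no truthful viewpoint.

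To a viewpoint we attach a vector field and a positive definite matrix field on $Q$:
\begin{align*}
Y(a)&=\int f'(u_i(a,\theta_{-i}))\,\nabla W(a,\theta_{-i})\,d\mu,\\
H(a)&=\int \nabla_b^2K_i(a,b,\theta_{-i})\big|_{b=a}\,d\mu .
\end{align*}
Note that $\partial_1Y_2-\partial_2Y_1=\int\Gamma_i\,d\mu$.

A \emph{cycle in $S$} is a closed polygon $\gamma$ with vertices $a_0,\dots,a_q=a_0$ in $S$. Its energy is $\mE(\gamma)=\sum_k|a_k-a_{k-1}|^2$. We write $\ell(\gamma)$ for length and $\oint_\gamma X$ for the circulation of a field $X$.

\begin{lemma}\label{lemcycle}
After decreasing $\epsilon_0$, independently of $S$, the following holds for every viewpoint and every $\epsilon\in[0,\epsilon_0]$. There are a smooth field $Y^\epsilon$ on $Q$ and a function $D_\epsilon$ on $Q^2$ such that the viewpoint is truthful if and only if
\begin{equation}\label{eqcycle}
\epsilon\oint_\gamma Y^\epsilon\le\sum_kD_\epsilon(a_{k-1},a_k)
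\end{equation}
for every cycle in $S$. Cycles with distinct vertices suffice. Moreover $\|Y^\epsilon-Y\|_{C^1}\le C\epsilon$, and
\begin{gather}
c|\xi|^2\le D_\epsilon(b,b+\xi)\le C|\xi|^2,\label{eqD1}\\
\big|D_\epsilon(b,b+\xi)-\tfrac12\xi^\top H(b)\xi\big|\le C(\epsilon+|\xi|)|\xi|^2.\label{eqD2}
\end{gather}
If the agent satisfies Condition (C), then $\partial_1Y^\epsilon_2-\partial_2Y^\epsilon_1\ge c$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{appcycle}.
\end{proof}

We fix this $\epsilon_0$ from now on. A cycle with two vertices has zero circulation. So the two-type test of \cite{SA} is passed by every pair of types for all $\epsilon\le\epsilon_0$, and every restriction found below comes from longer cycles.

\section{Implementation on Uniform Grids}\label{secgrid}

Let $S_n=\{0,\frac1n,\dots,1\}^d$. Let $\epsilon_D(n)$ be the supremum of the numbers $e\le\epsilon_0$ such that DSIC taxes exist on $S_n$ for all $\epsilon\in[0,e]$. Given independent priors $p_i^n$ on $S_n^{N-1}$, define $\epsilon_B(n)$ in the same way with BSIC.

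A positive definite matrix $H$ defines a norm
\[
F_H(\xi)=\inf\Big\{\tfrac12\sum_{z\in\mathbb Z^d}\lambda_z\,z^\top Hz\ :\ \sum_z\lambda_zz=\xi\Big\},
\]
where $\lambda\ge0$ is finitely supported. It is the cheapest rate at which lattice steps can produce the displacement $\xi$. For diagonal $H$ it equals $\frac12\sum_kH_{kk}|\xi_k|$, because $z_k^2\ge|z_k|$. For a viewpoint put
\begin{equation}\label{eqtau}
P(\gamma)=\int F_{H(\gamma(t))}(\dot\gamma(t))\,dt,\quad
\tau(i,\mu)=\inf_\gamma\frac{P(\gamma)}{\oint_\gamma Y}.
\end{equation}
The infimum is over closed polygons in $Q$ with $\oint_\gamma Y>0$, and is $\infty$ if there are none.

\begin{theorem}\label{thmgrid}
Let $\tau_D$ be the infimum of $\tau(i,\mu)$ over all agents and all point masses $\mu$ in $Q^{N-1}$. Under Condition (R),
\[
\lim_{n\to\infty}n\,\epsilon_D(n)=\tau_D .
\]
If the independent priors $p_i^n$ converge weakly to $p_i$, then
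\[
\lim_{n\to\infty}n\,\epsilon_B(n)=\tau_B\coloneqq\min_i\tau(i,p_i).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{appgrid}.
\end{proof}

Both limits are positive, since $Y$ is bounded. The number $\tau(i,\mu)$ is infinite exactly when $Y$ is a gradient, so both limits are finite under Condition (C). They are computed from $f$ and the SoU solution alone.

\section{Implementation on Product Sets}\label{secprod}

Now let every coordinate of a type lie in a compact set $A\subset[0,1]$ with at least two points. A \emph{gap} of $A$ is a bounded component of $\R\setminus A$. Define
\[
h(A)=\inf_{\substack{a,b\in A\\ a<b}}\ \frac1{(b-a)^2}\sum_{\text{gaps }G\subset[a,b]}|G|^2 .
\]
The ratio is the probability that two independent uniform points of $[a,b]$ fall in the same gap. Thus $1/h(A)$ measures the effective number of levels in the most finely divided stretch of $A$.

\begin{theorem}\label{thmprod}
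Under Condition (R), $A^d$ supports every $\epsilon\le c\,h(A)$. Under Conditions (R) and (C), it has range of order $h(A)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{appprod}.
\end{proof}

For $n$ equal gaps, $h=1/n$. For a geometric ladder $\{1,r,\dots,r^n\}$ with $0<r<1$, summing geometric series gives $h\ge(1-r)/(1+r)$. The range then stays bounded away from zero as levels are added, although the smallest gap shrinks exponentially.

The middle-thirds Cantor set has $h\ge1/9$, since any two of its points enclose a gap of at least a third of their distance. In contrast, $\{0\}\cup\{1/k:k\ge1\}$ has $h=0$, as the intervals $[0,1/k]$ show. Under Condition (C), the $d$-th power of this countable set excludes every $\epsilon\in(0,\epsilon_0]$.

\section{Implementation on Planar Sets}\label{secplane}

For two-dimensional types no product structure is needed. Let $\delta(x)=\dist(x,S)$, and write $m(\gamma)=\int_\gamma\delta\,ds$ for the length of a curve weighted by its distance to $S$. Define
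\[
\chi(S)=\inf_\Omega\frac{m(\partial\Omega)}{|\Omega|},
\]
where $\Omega$ ranges over the interiors of simple closed polygons in $\R^2$ and $|\Omega|$ is area.

\begin{theorem}\label{thmplane}
Let $d=2$. Under Condition (R), every compact $S\subset Q$ supports every $\epsilon\le c\,\chi(S)$. Under Conditions (R) and (C), it has range of order $\chi(S)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{appplane}.
\end{proof}

The complement of $S$ is a \emph{John domain} (with center at infinity) if there is $J\ge1$ such that from every point outside $S$ there starts a $1$-Lipschitz curve $\zeta:[0,\infty)\to\R^2$ with
\begin{equation}\label{eqjohn}
\delta(\zeta(t))\ge t/J\quad\forall\,t\ge0 .
\end{equation}
In words, every point can escape through a corridor that is free of types and widens linearly.

\begin{corollary}\label{corjohn}
Let $d=2$ and assume Conditions (R) and (C). If $S$ has empty interior and its complement is a John domain with constant $J$, then $S$ supports every $\epsilon\le c/J^2$. Every other compact $S$ excludes all $\epsilon\in(0,\epsilon_0]$.
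\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{appjohn}.
\end{proof}

So the class of planar type sets that allow some fairness is the same for all problems satisfying the two conditions. It contains a segment and a cross. It contains neither a circle nor the cusp formed by the curves $(t,0)$ and $(t,t^2)$, $0\le t\le1$.

The analytic step in the Corollary is close to known results. John domains satisfy the distance-weighted Poincar\'e inequality \cite{HS}, and the converse is proved in \cite{JKK} for bounded domains with a separation property. We do not assume that property, so the Appendix gives a direct argument.

\section{Implementation on Finite Sets}\label{secfin}

We return to arbitrary $d\ge2$ and ask what the number of types alone guarantees.

\begin{theorem}\label{thmfin}
Assume Conditions (R) and (C). The latter is needed only for the statements about exclusion.
\begin{enumerate}
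\item[(1)] Every set of $L$ types supports every $\epsilon\le c/L$. For each $L\ge3$, some set of $L$ types excludes every $\epsilon\in(C/L,\epsilon_0]$.
\item[(2)] Let $S$ consist of $L$ independent uniform points of $Q$. With probability tending to one as $L\to\infty$, it supports every $\epsilon\le cL^{-1/d}$. For each $\eta>0$, with probability at least $1-\eta$ it excludes every $\epsilon\in(CL^{-1/d}/\eta,\epsilon_0]$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{appfin}.
\end{proof}

With correlated priors the designer can also use bets on the other agents' reports \cite{CM}. If the correlation is weak, such bets overcome the grid bound only through large taxes.

\begin{proposition}\label{propcorr}
Let $S=S_n$ and let agent $i$ satisfy Condition (C). Suppose that $\|p_i(\cdot\mid a)-p_i(\cdot\mid b)\|_1\le\beta|a-b|$ for all $a,b\in S_n$. If taxes with $|t_i|\le T$ satisfy BSIC at some $\epsilon\le\epsilon_0$, then
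\[
\epsilon\le C\big(1/n+\beta(1+T)\big).
\]
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{appcorr}.
\end{proof}

\section{An Example}\label{secexam}

One unit of each of $d$ goods is divided among $N\ge4$ agents. Take $f(z)=z^2$ and
\[
v_i(x;\theta_i)=\sum_{k=1}^d\vartheta_{ik}\,x_{ik}^{r_k},\qquad \vartheta_{ik}=1-w+w\theta_{ik},
\]
where $0<w\le\frac14$, $r_1=\frac23$ and $r_k=\frac12$ for $k\ge2$. The values $\vartheta_{ik}$ lie in $[1-w,1]$.

At $\epsilon=0$, good $k$ is divided in proportion to $\vartheta_{ik}^{1/(1-r_k)}$. All shares are positive and the Hessian of the objective is negative definite. The objective stays strictly concave for $\epsilon<1/(2d)$. The implicit function theorem therefore gives the smoothness in Condition (R).

Put $y_k=x_{ik}^{r_k}$. Its elasticity with respect to $\vartheta_{ik}$ is $e_k=\frac{r_k}{1-r_k}(1-x_{ik})$. Then
\begin{gather*}
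\partial_kW=wy_k,\qquad \partial_ku_i=wy_k(1+e_k),\\
\nabla^2W=\mathrm{diag}\big(w^2y_ke_k/\vartheta_{ik}\big),\\
\Gamma_i=2w^2y_1y_2(e_1-e_2).
\end{gather*}
Utilities are affine in the type, so $K_i(a,b)=W(a)-W(b)-\nabla W(b)\cdot(a-b)$. This gives the rest of Condition (R), and $H=\int\nabla^2W\,d\mu$. Also $x_{i1}\le1/(1+3(3/4)^3)<1/2$. Hence $e_1>1>e_2$, and Condition (C) holds for every agent.

Let $d=2$, fix a viewpoint, and write $\Gamma=\int\Gamma_i\,d\mu$. With extrema taken over $Q$,
\begin{equation}\label{eqsand}
\frac{\min H_{11}+\min H_{22}}{\max\Gamma}\le\tau\le\frac{\max H_{11}+\max H_{22}}{\min\Gamma}.
\end{equation}
The upper bound comes from $\gamma=\partial Q$. For the lower bound, $Y$ differs by a gradient from $(0,Z)$, where $Z(a)=\int_{1/2}^{a_1}\Gamma(s,a_2)\,ds$. Hence $\oint_\gamma Y\le\frac12\max\Gamma\int|\dot\gamma_2|$. The same holds with $\dot\gamma_1$, and the two inequalities give the bound.

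As $w\to0$ all shares tend to $1/N$, and both sides of \eqref{eqsand} converge to the same number, uniformly in $\mu$. Thus
\[
\lim_{w\to0}\tau_D=\lim_{w\to0}\tau_B=N^{1/2}+\tfrac12N^{2/3}.
\]
For a narrow interval of values and a fine grid, the range is therefore about $5.5/n$ with $10$ agents and about $19.5/n$ with $90$ agents.

\section{Discussion and Conclusions}\label{secdisc}

A fair objective adds to each agent's incentives a circulation of order $\epsilon$ per unit area. Taxes cannot cancel it. It is absorbed only by the losses that discrete misreports cause, and these are quadratic in the size of the misreport. The range of $\epsilon$ is the smallest ratio of such losses to enclosed circulation. We have evaluated this ratio asymptotically on grids, and up to constants on product sets and planar sets.

One motivation for fairness in \cite{SA} is that it can lower taxes. Proposition~\ref{propcorr} shows a limit to this effect. On a sufficiently fine multidimensional grid, a fixed $\epsilon\in(0,\epsilon_0]$ needs taxes of order at least $\epsilon/\beta$ as the correlation $\beta$ tends to zero, whereas VCG taxes for the SoU stay bounded.

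Three matters are not settled here. We have no geometric description, for $d\ge3$, of the general compact sets with positive range. Condition (R) rules out problems in which distinct types of an agent lead to the same allocation. Finally, we say nothing about $\epsilon>\epsilon_0$.

\appendices

\section{Proof of Lemma~\ref{lemcycle}}\label{appcycle}

\begin{proof}
Let $X_\epsilon(a)$ be the gradient of $V_\epsilon$ in its second argument, evaluated at $(a;a)$. Define
\[
D_\epsilon(b,a)=\int_{[b,a]}X_\epsilon-V_\epsilon(b;a)+V_\epsilon(b;b).
\]
With $U(a)=V_\epsilon(a;a)-z(a)$, the system \eqref{eqic} becomes
\begin{equation}\label{eqU}
U(a)-U(b)\ge\int_{[b,a]}X_\epsilon-D_\epsilon(b,a).
\end{equation}
Rochet's theorem \cite{rochet} states that a system $U(a)-U(b)\ge\omega(b,a)$, with $\omega$ real valued on an arbitrary set, is solvable if and only if $\omega$ has non-positive sum around every cycle. Every cycle splits into cycles with distinct vertices.

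Suppose first that $\mu$ is the point mass at $\theta_{-i}$. Let $W_\epsilon(a)$ be the optimal value of \eqref{eqcp} at $(a,\theta_{-i})$. The function
\[
b\mapsto g_\epsilon(V_\epsilon(b;a))+\sum_{j\ne i}g_\epsilon\big(v_j(\hat x_\epsilon(b,\theta_{-i});\theta_j)\big)
\]
is maximal at $b=a$. Its gradient vanishes there for interior $a$, and by continuity for all $a\in Q$. Hence $\nabla W_\epsilon=g_\epsilon'(V_\epsilon(a;a))X_\epsilon$, that is,
\begin{equation}\label{eqX}
X_\epsilon=\nabla W_\epsilon+\epsilon Y^\epsilon,\qquad Y^\epsilon\coloneqq f'(V_\epsilon(a;a))X_\epsilon .
\end{equation}
In particular $X_0=\nabla W$ and $Y^0=Y$. Smoothness gives $\|Y^\epsilon-Y\|_{C^1}\le C\epsilon$. From $X_0=\nabla W$ we also get $D_0(b,a)=K_i(a,b,\theta_{-i})$.

Let $M_\epsilon$ be the matrix of mixed second derivatives of $V_\epsilon$ in its two arguments. Then
\[
D_\epsilon(b,b+\xi)=\int_0^1\!\!\int_0^s\xi^\top M_\epsilon(b+r\xi;b+s\xi)\,\xi\,dr\,ds .
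\]
So $|D_\epsilon|\le C|\xi|^2$ and $|D_\epsilon-D_0|\le C\epsilon|\xi|^2$. For small $\epsilon_0$, Condition (R) now gives \eqref{eqD1}. Taylor expansion of $K_i$ gives \eqref{eqD2}.

All constants are uniform in $\theta_{-i}$. For general $\mu$, integrate \eqref{eqX} and these estimates, taking $Y^\epsilon$ to be the average of the fields above. Gradients have zero circulation, so the cycle condition for \eqref{eqU} is \eqref{eqcycle}. Under Condition (C), $\partial_1Y_2^\epsilon-\partial_2Y_1^\epsilon\ge\min\Gamma_i-C\epsilon_0$, which is positive for small $\epsilon_0$.
\end{proof}

\section{Two Estimates for Circulations}\label{appcirc}

Let $X$ be a $C^1$ field on a convex set $Q'\supset Q$. Write $\curl X$ for the matrix $(\partial_kX_l-\partial_lX_k)$, and suppose its operator norm is at most $M$. Let $\gamma,\tilde\gamma$ be closed Lipschitz curves in $Q'$ with a common parameter interval. Stokes' theorem on the straight-line homotopy gives
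\begin{equation}\label{eqhom}
\Big|\oint_\gamma X-\oint_{\tilde\gamma}X\Big|\le\frac M2\,\|\gamma-\tilde\gamma\|_\infty\big(\ell(\gamma)+\ell(\tilde\gamma)\big).
\end{equation}
Taking $\tilde\gamma$ constant at a point of $\gamma$ gives
\begin{equation}\label{eqiso}
\Big|\oint_\gamma X\Big|\le\frac M4\,\ell(\gamma)^2 .
\end{equation}

The next Lemma passes from cycles in $S$ to arbitrary curves. We use $\delta$ and $m$ from Section~\ref{secplane} in every dimension.

\begin{lemma}\label{lemoff}
Suppose in addition that $|\oint_\gamma X|\le M\mE(\gamma)$ for every cycle in $S$. Then $|\oint_\gamma X|\le C_0M\,m(\gamma)$ for every closed Lipschitz curve in $Q'$, where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and put $\rho=\delta+\eta$. Since $\rho$ is $1$-Lipschitz, it varies by a factor of at most $e$ along any arc with $\int ds/\rho\le1$. If all of $\gamma$ is such an arc, then $\ell(\gamma)\le e\min_\gamma\rho$, and \eqref{eqiso} gives $|\oint_\gamma X|\le M\int_\gamma\rho\,ds$.

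Otherwise cut $\gamma$ at points $x_k$ into arcs $\gamma_k$, from $x_k$ to $x_{k+1}$, with $\frac12\le\int_{\gamma_k}ds/\rho\le1$. With $\rho_k=\rho(x_k)$,
\[
\ell(\gamma_k)\le e\rho_k,\qquad \int_{\gamma_k}\rho\,ds\ge\frac{\rho_k^2}{2e^2}.
\]
Let $a_k$ be a point of $S$ nearest to $x_k$. Then $|a_{k+1}-a_k|\le(1+2e)\rho_k$. Close $\gamma_k$ into a loop by the segments $[x_{k+1},a_{k+1}]$, $[a_{k+1},a_k]$ and $[a_k,x_k]$. This loop has length at most $2(1+2e)\rho_k$.

The circulation around $\gamma$ is the sum of the circulations around these loops and around the cycle $(a_k)$. By \eqref{eqiso} and the hypothesis,
\[
\Big|\oint_\gamma X\Big|\le2(1+2e)^2M\sum_k\rho_k^2\le C_0M\int_\gamma\rho\,ds .
\]
Let $\eta\to0$.
\end{proof}

Consider a truthful viewpoint of the agent in Condition (C). Apply \eqref{eqcycle} in both orientations and use \eqref{eqD1}. This shows that $X=\epsilon Y^\epsilon$ satisfies the hypotheses of Lemma~\ref{lemoff} with $M=C$. By Stokes' theorem,
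\begin{equation}\label{eqsquare}
\epsilon\,|\Sigma|\le C\,m(\partial\Sigma)
\end{equation}
for every square $\Sigma\subset Q$ parallel to the first two coordinate axes.

\section{Proof of Theorem~\ref{thmgrid}}\label{appgrid}

\begin{proof}
The norm $F_H$ is increasing and positively homogeneous in $H$. Since $|z|^2\ge|z|$ on $\mathbb Z^d$, we have $c\,\ell(\gamma)\le P(\gamma)\le C\ell(\gamma)$.

Fix an agent $i$. Suppose that $\mu_n\to\mu$ weakly and $n\epsilon_n\to\sigma<\infty$, possibly along a subsequence. Write $\tau=\tau(i,\mu)$. We claim that for large $n$ the viewpoint $(i,\mu_n)$ is truthful on $S_n$ at $\epsilon_n$ if $\sigma<\tau$, and is not if $\sigma>\tau$.

Below, $Y,H,P$ belong to $\mu$, while $Y^{\epsilon_n}$ and $D=D_{\epsilon_n}$ belong to $\mu_n$. By equicontinuity, the vector and matrix fields of $\mu_n$ converge uniformly to $Y$ and $H$. Lemma~\ref{lemcycle} therefore gives
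\begin{gather}
n\epsilon_n\oint_\gamma Y^{\epsilon_n}=\sigma\oint_\gamma Y+o(1)\,\ell(\gamma),\label{eqg1}\\
n^2D(b,b+z/n)=(1+o(1))\,\tfrac12z^\top H(b)z .\label{eqg2}
\end{gather}
The first estimate is uniform in $\gamma$. The second is uniform in $b$ and in $0<|z|\le R$, for each fixed $R$.

\emph{The case $\sigma<\tau$.} Consider an edge $I=[b,b+z/n]$ of a cycle in $S_n$. If $|z|>R$, then \eqref{eqD1} gives $nD\ge cR|z|/n\ge P(I)$ for a large fixed $R$. If $|z|\le R$, then \eqref{eqg2}, the continuity of $H$ and $F_H(z)\le\frac12z^\top Hz$ give $nD\ge(1-o(1))P(I)$.

So $n$ times the right side of \eqref{eqcycle} is at least $(1-o(1))P(\gamma)$. By \eqref{eqg1} and \eqref{eqtau}, $n$ times the left side is at most $(\sigma/\tau+o(1))P(\gamma)$. For large $n$, \eqref{eqcycle} thus holds for all cycles at once.

\emph{The case $\sigma>\tau$.} Choose a closed polygon $\gamma$ and $\eta>0$ with
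\[
(1+\eta)^3P(\gamma)<\sigma\oint_\gamma Y .
\]
After a slight contraction, $\gamma$ lies in the interior of $Q$. Divide it into segments $I_k=[b_k,b_k+\xi_k]$ on which
\[
(1+\eta)^{-1}H(b_k)\preceq H\preceq(1+\eta)H(b_k).
\]
For each $k$ write $\xi_k=\sum_z\lambda_zz$ with $\frac12\sum_z\lambda_zz^\top H(b_k)z\le(1+\eta)F_{H(b_k)}(\xi_k)$. Let $b_k^n$ be a grid point nearest to $b_k$, and follow the lattice path
\[
t\mapsto b_k^n+\frac1n\sum_z\lfloor nt\lambda_z\rfloor z,\qquad0\le t\le1,
\]
making simultaneous jumps one at a time. It stays within $O(1/n)$ of $b_k+t\xi_k$, and it takes the step $z/n$ at most $n\lambda_z$ times. Join its end to $b_{k+1}^n$ by one step of length $O(1/n)$.

For large $n$ this gives a cycle $\gamma_n$ in $S_n$. By \eqref{eqg2} and \eqref{eqD1},
\[
\limsup_n\ n\sum_{\text{edges of }\gamma_n}D\le(1+\eta)^3P(\gamma).
\]
The cycles $\gamma_n$ have bounded length and, suitably parametrized, converge uniformly to $\gamma$. So $\oint_{\gamma_n}Y\to\oint_\gamma Y$ by \eqref{eqhom}. By \eqref{eqg1}, $\gamma_n$ violates \eqref{eqcycle} for large $n$. This proves the claim.

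If $\sigma>\tau_D$, choose an agent and a point mass with $\tau(i,\mu)<\sigma$, and approximate the point by grid profiles. The claim shows that DSIC fails at $\sigma/n$ for large $n$. Hence $\limsup n\epsilon_D(n)\le\tau_D$.

Suppose that $\liminf n\epsilon_D(n)=\sigma<\tau_D$. Along a subsequence there are then $\epsilon_n$ with $n\epsilon_n\to\sigma$, and point-mass viewpoints that are not truthful at $\epsilon_n$. By compactness we may fix the agent and assume that the points converge. This contradicts the claim. The Bayesian statement follows in the same way with $\mu_n=p_i^n$.
\end{proof}

\section{Proof of Theorem~\ref{thmprod}}\label{appprod}

\begin{proof}
Write $h=h(A)\le1$ and $\delta_A=\dist(\cdot,A)$.

\emph{Exclusion.} For $a<b$ in $A$, take $\Sigma=[a,b]^2\times\{a\}^{d-2}$. On each side of $\Sigma$, $\delta$ equals $\delta_A$ of the moving coordinate. Since $\int_G\delta_A=|G|^2/4$ for every gap,
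\[
m(\partial\Sigma)=\sum_{G\subset[a,b]}|G|^2 .
\]
If the agent in Condition (C) has a truthful viewpoint, then \eqref{eqsquare} gives $\epsilon\le Ch$.

\emph{Support.} The case $\epsilon=0$ is clear from \eqref{eqcycle}, so let $h>0$. We show that for every $C^1$ field on $Q$ with $\|\curl X\|\le M$, and every cycle in $A^d$,
\begin{equation}\label{eqfill}
\Big|\oint_\gamma X\Big|\le\frac{9\sqrt d\,M}{h}\,\mE(\gamma).
\end{equation}
With $X=Y^\epsilon$ and \eqref{eqD1}, this yields \eqref{eqcycle} for all $\epsilon\le ch$ and all viewpoints.

First, every closed interval $I$ satisfies
\begin{equation}\label{eqint}
\int_I\delta_A\ge\frac h{12}|I|^2 .
\end{equation}
Indeed, an interval of length $l$ whose interior misses $A$ contributes at least $l^2/4$. This settles the case $I\cap A=\emptyset$. Otherwise the extreme points of $I\cap A$ cut $I$ into pieces of lengths $l_1,l_0,l_2$. The integral is then at least $(l_1^2+hl_0^2+l_2^2)/4\ge h|I|^2/12$.

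Next we share out the weight $\delta_A$ among the scales, by the bottom-up argument used for sparse families \cite{LN}. Fix $n$. For the dyadic intervals $I\subset[0,1]$ of length at least $2^{-n}$, we construct functions $\psi_I\ge0$, supported in $I$, with
\[
\int\psi_I=\frac h{24}|I|^2,\qquad\sum_I\psi_I\le\delta_A\quad\text{a.e.}
\]
Treat the intervals in order of increasing length. When $I$ is reached, its proper dyadic subintervals have used a mass of at most $\frac h{24}|I|^2\sum_{k\ge1}2^k4^{-k}=\frac h{24}|I|^2$. By \eqref{eqint}, the unused part of $\delta_A$ on $I$ has mass at least $\frac h{24}|I|^2$. Let $\psi_I$ be the appropriate fraction of it.

For $0\le j\le n$ define
\[
\pi_j(s)=\frac{24\cdot2^j}h\int_0^s\sum_{|I|=2^{-j}}\psi_I .
\]
This function is Lipschitz and non-decreasing, and it fixes every multiple of $2^{-j}$. Also $\sum_j2^{-j}\pi_j'\le\frac{24}h\delta_A$. For $s<t$ in $A$ we have $\int_s^t\delta_A\le(t-s)^2/4$, and so
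\begin{equation}\label{eqpi}
\sum_{j=0}^n2^{-j}\big(\pi_j(t)-\pi_j(s)\big)\le\frac6h(t-s)^2 .
\end{equation}

Let $\gamma_j$ be the closed curve obtained by applying $\pi_j$ to each coordinate of $\gamma$. Along an edge of $\gamma$, every coordinate of $\gamma_j$ is monotone. Summing \eqref{eqpi} over coordinates and edges gives
\[
\sum_{j=0}^n2^{-j}\ell(\gamma_j)\le\frac6h\,\mE(\gamma).
\]
The points $s$, $\pi_j(s)$ and $\pi_{j+1}(s)$ lie in one closed dyadic interval of length $2^{-j}$. Hence $\|\gamma_j-\gamma_{j+1}\|_\infty\le\sqrt d\,2^{-j}$ and $\|\gamma_n-\gamma\|_\infty\le\sqrt d\,2^{-n}$. Moreover $\gamma_0$ is within $\sqrt d$ of a constant curve in $Q$. Apply \eqref{eqhom} along the sequence consisting of this constant curve, $\gamma_0,\dots,\gamma_n$ and $\gamma$:
\[
\Big|\oint_\gamma X\Big|\le\frac{M\sqrt d}2\Big(3\sum_{j=0}^n2^{-j}\ell(\gamma_j)+2^{-n}\ell(\gamma)\Big).
\]
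Letting $n\to\infty$ proves \eqref{eqfill}.
\end{proof}

\section{Proof of Theorem~\ref{thmplane}}\label{appplane}

\begin{proof}
Write $\chi=\chi(S)$. Taking $\Omega$ to be the interior of $Q$ shows that $\chi\le4\sqrt2$, so $c\chi\le\epsilon_0$ for small $c$.

\emph{Support.} We may assume $\chi>0$. Let $\gamma$ be a cycle in $S$. On each edge, $\delta$ is at most the distance to the nearer endpoint, so $m(\gamma)\le\mE(\gamma)/4$.

Subdivide the edges at all crossing points and at all vertices lying on them. Then $\gamma$ is a closed walk in a plane graph. It splits into simple closed polygons $\partial\Omega_k$ and edges traversed back and forth. Each $\Omega_k$ lies in $Q$ by convexity. By Green's theorem,
\[
\oint_\gamma Y^\epsilon\le C\sum_k|\Omega_k|\le\frac C\chi\,m(\gamma)\le\frac C{\chi}\,\mE(\gamma).
\]
With \eqref{eqD1}, this gives \eqref{eqcycle} for $\epsilon\le c\chi$ and every viewpoint.

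\emph{Exclusion.} Suppose the agent in Condition (C) has a truthful viewpoint at $\epsilon$. The function $\partial_1Y_2^\epsilon-\partial_2Y_1^\epsilon$ is smooth and lies in $[c,C]$ on $Q$. Using a cutoff, extend it to a smooth $\tilde\Gamma:\R^2\to[c/2,2C]$. Put
\[
X(x)=\epsilon\Big(0,\int_0^{x_1}\tilde\Gamma(s,x_2)\,ds\Big).
\]
On $Q$, the fields $X$ and $\epsilon Y^\epsilon$ differ by a gradient. So \eqref{eqcycle} and \eqref{eqD1} give $|\oint_\gamma X|\le C\mE(\gamma)$ for all cycles in $S$. Lemma~\ref{lemoff} with $Q'=\R^2$ yields
\[
\tfrac c2\,\epsilon|\Omega|\le\oint_{\partial\Omega}X\le C\,m(\partial\Omega)
\]
for every $\Omega$. Hence $\epsilon\le C\chi$.
\end{proof}

\section{Proof of Corollary~\ref{corjohn}}\label{appjohn}

\begin{proof}
By Theorem~\ref{thmplane}, it suffices to prove the following two implications.

\emph{Empty interior and the John condition imply $\chi\ge c/J^2$.} The complement of $S$ is dense. By the Arzel\`a--Ascoli theorem, a curve satisfying \eqref{eqjohn} therefore starts at every point of the plane.

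Fix $\Omega$ and $x\in\Omega$, and let $\zeta$ be such a curve from $x$. Let $B_t$ be the disc with center $\zeta(t)$ and radius $t/(2J)$. Then $\delta\ge t/(2J)$ on $B_t$, and $B_t\subset B(x,2t)$. For small $t$ the disc lies in $\Omega$. For large $t$ it misses $\Omega$, because $\delta$ is bounded there. So at some $t=t_x$ exactly half of its area lies in $\Omega$.

By the relative isoperimetric inequality in a disc, $\partial\Omega\cap B_{t_x}$ has length at least $ct_x/J$. Thus
\[
\int_{\partial\Omega\cap B(x,2t_x)}\delta\,ds\ge c\,t_x^2/J^2 .
\]
The $t_x$ are bounded, since $|B_{t_x}|\le2|\Omega|$. Vitali's covering lemma gives disjoint discs $B(x,2t_x)$ whose fivefold enlargements cover $\Omega$. Summing over them gives $|\Omega|\le CJ^2m(\partial\Omega)$.

\emph{If $\chi>0$, then $S$ has empty interior and the John condition holds.} A square inside $S$ would give $\chi=0$, so the interior is empty. Next,
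\begin{equation}\label{eqpoin}
\chi\int\phi\le\int\delta\,|\nabla\phi|
\end{equation}
for every compactly supported Lipschitz $\phi\ge0$. To see this, let $\phi$ first be piecewise linear. For almost every $t>0$, the set $\{\phi=t\}$ is a finite disjoint union of simple closed polygons whose interiors cover $\{\phi>t\}$. The coarea formula gives \eqref{eqpoin}. The general case follows by approximation in $W^{1,1}$.

Fix $x\notin S$ and let $r=\delta(x)$. Let $\Delta(y)$ be the infimum of $\int ds/\delta$ over curves from $x$ to $y$ that avoid $S$, with $\Delta(y)=\infty$ if there are none. Along a curve from $x$ with $\int ds/\delta\le T$ we have $re^{-T}\le\delta\le re^T$. So $\{\Delta<T\}$ is bounded and at positive distance from $S$. Let $\alpha(T)$ be its area. Where $\Delta$ is finite, it is locally Lipschitz and $\delta|\nabla\Delta|\le1$ almost everywhere.

Apply \eqref{eqpoin} to $\phi=\min\{1,(1+\chi(T-\Delta))_+\}$. This gives $\alpha(T)\le\alpha(T+1/\chi)-\alpha(T)$, that is,
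\[
\alpha(T+1/\chi)\ge2\alpha(T).
\]
Also $\alpha(1)\ge\pi r^2/4$, since $\Delta\le\log2$ on $B(x,r/2)$. Choose an integer $n$, depending only on $\chi$, such that $2^n>16T^2$ for $T=1+n/\chi$. Then $\alpha(T)>\pi(2rT)^2$.

Hence some curve from $x$ has $\int ds/\delta<T$ and length greater than $2rT$. On this curve $\delta$ must reach $2r$. Stop it the first time this happens. The resulting piece has length at most $2rT$, and $\delta\ge re^{-T}$ on it.

Repeat the construction from the endpoint, indefinitely. On piece number $j\ge0$ we have $\delta\ge2^jre^{-T}$, while the total length travelled is at most $4T2^jr$. The concatenated curve has infinite length, since $\delta\to\infty$ along it. Parametrized by arc length, it satisfies \eqref{eqjohn} with $J=4Te^T$.
\end{proof}

\section{Proof of Theorem~\ref{thmfin}}\label{appfin}

\begin{proof}
(1) For a cycle with $q$ vertices, \eqref{eqiso} and the Cauchy--Schwarz inequality give
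\begin{equation}\label{eqq}
\oint_\gamma Y^\epsilon\le C\ell(\gamma)^2\le Cq\,\mE(\gamma).
\end{equation}
Only $q\le L$ is needed, so \eqref{eqcycle} holds for $\epsilon\le c/L$.

For the converse, let $\Sigma_0=[0,1]^2\times\{0\}^{d-2}$. Take for $S$ the vertices of a regular $L$-gon on the circle inscribed in $\Sigma_0$. This polygon has area at least $c$ and energy at most $\pi^2/L$. For the agent in Condition (C), \eqref{eqcycle} then forces $\epsilon\le C/L$.

(2) For $\epsilon\le cL^{-1/d}$, cycles with $q\le L^{1/d}$ vertices are covered by \eqref{eqq}. Put $\lambda=\pi(8L)^{2/d}$. For a uniform point $a$ and any fixed $b$,
\[
\mathbb E\,e^{-\lambda|a-b|^2}\le(\pi/\lambda)^{d/2}=\frac1{8L}.
\]
Fix an ordered list of $q$ distinct sample indices, and let $\gamma$ be the corresponding cycle. Dropping one edge and integrating successively gives $\mathbb E\,e^{-\lambda\mE(\gamma)}\le(8L)^{1-q}$. By Markov's inequality and a union bound, the probability that some such cycle has $q>L^{1/d}$ and $\lambda\mE(\gamma)\le q$ is at most
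\[
\sum_{q>L^{1/d}}L^qe^q(8L)^{1-q}=8L\sum_{q>L^{1/d}}(e/8)^q\to0 .
\]
Outside this event, every cycle with $q>L^{1/d}$ distinct vertices satisfies
\[
\oint_\gamma Y^\epsilon\le C\ell(\gamma)\le C\sqrt{q\,\mE(\gamma)}\le C\sqrt\lambda\,\mE(\gamma).
\]
Since $\sqrt\lambda\le CL^{1/d}$, this proves the statement about support.

For $x\in Q$ and $t\le\sqrt d$ we have $\mathbb P(\delta(x)>t)\le e^{-cLt^d}$. Hence $\mathbb E\,m(\partial\Sigma_0)\le CL^{-1/d}$. Markov's inequality and \eqref{eqsquare} give the statement about exclusion.
\end{proof}

\section{Proof of Proposition~\ref{propcorr}}\label{appcorr}

\begin{proof}
Use the viewpoint $(i,\mu)$ with $\mu=p_i(\cdot\mid0)$. Let $U(a)$ be the interim net utility of a truthful type $a$. Writing $x=\hat x_\epsilon(b,\theta_{-i})$, BSIC gives
\begin{multline*}
U(a)\ge\mathbb E_{p_i(\cdot\mid a)}\big[v_i(x;b)-t_i(b,\theta_{-i})\big]\\
+\mathbb E_{p_i(\cdot\mid a)}\big[v_i(x;a)-v_i(x;b)\big].
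\end{multline*}
The first term differs from $U(b)$ by at most $C\beta(1+T)|a-b|$. The integrand of the second is at most $C|a-b|$ in absolute value, so replacing its measure by $\mu$ changes it by at most $C\beta|a-b|$. Thus \eqref{eqU} holds up to an error of $C\beta(1+T)|a-b|$.

Sum this inequality over the $4n$ grid steps around $\partial\Sigma_0$, with $\Sigma_0$ as in Appendix~\ref{appfin}. By \eqref{eqX} and Lemma~\ref{lemcycle},
\[
c\,\epsilon\le\epsilon\oint_{\partial\Sigma_0}Y^\epsilon\le\frac Cn+C\beta(1+T).\qedhere
\]
\end{proof}

\end{document}
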